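# CONVEX MINIMIZATION IN RELATIVE SCALE WITH FEW PROJECTIONS AND FEW ROUNDINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a known sublinear function, positive away from the origin, over an affine subspace of an $n$-dimensional space, to relative accuracy $\delta$. We count projections onto the subspace; computations involving only the objective are free. For norms, Richtárik's smoothing method takes $O(\sqrt n\,(1/\delta+\ln\ln n))$ projections in one Euclidean metric. We show that with $r$ adaptively chosen metrics, $O(r\sqrt n\,\delta^{-1/(2r)}\ln^{5/2}n)$ projections suffice for every norm. With one metric we obtain $O(\sqrt{n/\delta}\,\ln n)$. For an explicit norm and $1/n\le\delta\le c$ we prove a lower bound $\Omega(\sqrt{n/\delta})$, valid for every fixed metric and for randomized methods. For a general objective with an ellipsoidal rounding of quality $\rho$, it suffices to use $O(\ln(2\rho/\delta))$ metrics and $O(\sqrt n\,\ln^{5/2}n\,\ln(2\rho/\delta))$ projections.

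**Key words.** convex optimization, relative scale, sublinearity, Gaussian width, Steiner point, oracle complexity

**AMS subject classifications.** 52A23, 68Q25, 90C25, 90C60

## 1. Introduction

Nesterov [13] showed how to minimize a sublinear function over an affine subspace within relative error $\delta$. One rounds the subdifferential at the origin by two concentric ellipsoids with ratio $\rho$ and runs a gradient method in their metric. Richtárik [17, Theorem 17] combined smoothing [12] with bisection. For a directly represented objective his method takes
$$O\big(\rho\,(1/\delta+\ln\ln\rho)\big) \tag{1.1}$$
iterations. In the worst case $\rho=\sqrt n$ for norms, and $\rho=n$ for nonsymmetric subdifferentials with centroid at the origin.

The subspace enters this method only through projections in one metric, that is, through linear systems with one matrix. Interior-point methods lie at the other extreme. With the universal barrier [14] they need $O(\sqrt n\ln(n\rho/\delta))$ projections, but they change the metric at every step. We ask how many projections are needed when only a few metrics are allowed.

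**Contribution.** Call the objective *centered* if its subdifferential at the origin has centroid zero. Every norm is centered.

1. For every centered objective and every $r\ge1$, $r$ metrics and $O(r\sqrt n\,\delta^{-1/(2r)}\ln^{5/2}2n)$ projections suffice (Theorem 11). This is the main result.
2. Without centering, $O(\ln(2\rho/\delta))$ metrics and $O(\sqrt n\,\ln^{5/2}(2n)\ln(2\rho/\delta))$ projections suffice (Corollary 12). This matches the interior-point count up to logarithms and removes a factor $\sqrt n$ from the number of metrics.
3. With one metric, $O(\sqrt{n/\delta}\,\ln 2n)$ projections suffice for every norm (Theorem 6). For $1/n\le\delta\le c$ this is optimal up to the logarithm, whichever metric is fixed (Theorem 15).
4. The term $\ln\ln\rho$ can be deleted from [17, Theorem 17], in its full generality and with the same steps (Proposition 7).

Items 1–3 concern oracle complexity. They save projections by doing more work on the objective, and we claim no gain in running time. We do not know whether item 1 is optimal for $r\ge2$.

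**Related work.** Our subroutine follows Steiner points of nested sets. Their stability was used for convex body chasing by Bubeck et al. [4], and for optimization by Martínez-Rubio and Guzmán [11] and Loginov et al. [10]. The last paper obtains a rate $\tilde O(1/N^2)$ for monotone variational inequalities on $\ell_1$ balls. Lemma 4 adapts that mechanism, which we do not claim as new. Alternating a fixed-metric subroutine with changes of metric is the pattern of projection-and-rescaling methods for symmetric cones [15]. Our new steps are the re-rounding procedure for arbitrary cones (Lemmas 9 and 10) and a lower bound that holds for all metrics. Special objectives such as $\ell_\infty$ admit better bounds [7, 8], which we do not improve.

**Contents.** Section 2 states the problem and the cost model, and Section 3 collects geometric tools. Section 4 treats one metric and Section 5 treats several. Section 6 proves the lower bound. Section 7 compares the bounds.

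**Notation.** $\mathbf E$ is a real vector space of dimension $n\ge2$, with dual $\mathbf E^*$. For a compact convex set $S$, $h_S$ is its support function and $S^\circ$ its polar. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $0<\delta\le1$.

## 2. Sublinear minimization

We consider
$$\varphi^*=\min_{x\in\mathcal L}\varphi(x), \tag{P}$$
where $\mathcal L=x_0+\mathcal L_0$ is an affine subspace not containing $0$, and $\varphi:\mathbf E\to\mathbf R$ is sublinear with $0\in\operatorname{int}\partial\varphi(0)$. Put
$$Q=\partial\varphi(0),\qquad K=\{x:\varphi(x)\le1\}.$$
Then $\varphi=h_Q$ and $K=Q^\circ$. A point $x\in\mathcal L$ is a *$\delta$-approximate solution* if $\varphi(x)\le(1+\delta)\varphi^*$.

A *metric* is a self-adjoint positive definite operator $G:\mathbf E\to\mathbf E^*$, with norm $\|x\|_G=\langle Gx,x\rangle^{1/2}$. It is a *rounding of quality $\rho$* if
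$$\|x\|_G\le\varphi(x)\le\rho\|x\|_G\qquad(x\in\mathbf E). \tag{2.1}$$

**DEFINITION 1.** *A method knows $\varphi$ and accesses $\mathcal L$ only through the projections $z\mapsto\arg\min_{x\in\mathcal L}\|x-z\|_G$. We count the projections and the distinct metrics $G$, up to scalar multiples. All other computations are free and exact.*

If $\mathcal L=\{x:Bx=b\}$, a projection is a solve with $BG^{-1}B^*$, and a new metric calls for a new factorization. A step of the method in [17] makes two projections, so (1.1) is also its projection count.

## 3. Gaussian rounding and key inequalities

When a metric $G$ is fixed, we use it to identify $\mathbf E^*$ with $\mathbf E$ and write $|\cdot|$ for the norm. The *Gaussian width* of a compact convex set is $w_G(S)=w(S)=\mathbb E\,h_S(\xi)$, where $\xi$ is standard Gaussian.

The width is monotone, invariant under translation and reflection, and additive under Minkowski sums and orthogonal products. Comparison with a segment gives
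$$\operatorname{diam}S\le\sqrt{2\pi}\,w(S). \tag{3.1}$$
Replacing $G$ by $t^2G$ multiplies widths in $\mathbf E$ by $t$ and divides widths in $\mathbf E^*$ by $t$. We measure a metric by
$$\omega=w_G(K)\,w_G(Q).$$
By (3.1), $2\pi\omega\ge1$.

**PROPOSITION 2.** *Let $S$ be an $n$-dimensional convex body.*

*(i) (Figiel and Tomczak-Jaegermann [5]; Pisier [16, Chapters 2–3].) If $S=-S$, some metric satisfies $w(S)w(S^\circ)=O(n\ln2n)$.*

*(ii) (Bizeul and Klartag [2, Corollary 1.7].) If $S$ has centroid $0$, the metric in which it is isotropic satisfies $w(S)w(S^\circ)=O(n\ln^32n)$.*

Bizeul [1] has since sharpened (ii). Such improvements lower our exponent $5/2$; we use only the form above.

The *Steiner point* of a nonempty compact convex set $S$ is
$$s(S)=\mathbb E\,\nabla h_S(\xi)=\mathbb E\,[\xi\,h_S(\xi)].$$
The equality is Gaussian integration by parts, and the first expression shows that $s(S)\in S$. The next lemma is known [4, 10]; we include its short proof.

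**LEMMA 3.** *If $S\supseteq S_0\supseteq\dots\supseteq S_m$ are nonempty compact convex sets and $m\ge1$, then*
$$\sum_{t=1}^m|s(S_{t-1})-s(S_t)|\le7\,w(S)\sqrt{\ln2m}.$$

*Proof.* Let $e_t$ be a unit vector in the direction of the $t$-th difference. The functions $h_{S_{t-1}}-h_{S_t}$ are nonnegative, and their sum is at most $h_{S-S}$. Hence the left side is at most
$$\mathbb E\big[\max_t|\langle\xi,e_t\rangle|\;h_{S-S}(\xi)\big].$$
From $\mathbb E\exp(\langle\xi,e_t\rangle^2/4)=\sqrt2$ we get $\mathbb E\max_t\langle\xi,e_t\rangle^2\le4\ln2m$. The Gaussian Poincaré inequality and (3.1) give $\mathbb E\,h_{S-S}(\xi)^2\le(4+2\pi)w(S)^2$. Apply the Cauchy–Schwarz inequality. ∎

## 4. Algorithms based on a single metric

### 4.1. An intersection subroutine

In a Euclidean space of dimension $d$, let $\mathcal A$ be an affine subspace with direction $\mathcal A_0$. Let $S,T$ be nonempty compact convex sets with $0\in T$. Write $P$ for the orthogonal projector onto $\mathcal A_0$, and $P'=I-P$.

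**Algorithm 1 (Meet).**

1. Input: $\mathcal A,S,T,\epsilon>0$. Let $a$ be the projection of $0$ onto $\mathcal A$, and let $F_1=F_2=\{0\}$.
2. Put $S'=S\cap(a+F_2^\perp)$ and $T'=\{y\in T\cap F_1^\perp:\ \langle y,a\rangle-h_S(y)\ge\epsilon\}$.
3. If $S'=\emptyset$, report that $S\cap\mathcal A=\emptyset$ and stop.
4. If $T'=\emptyset$, return $z\in a+F_1$ and $k\in S$ with $h_T(z-k)<\epsilon$.
5. Put $x=s(S')-a$ and $y=s(T')$. Add $Px,Py$ to the subspace $F_1$, and $P'x,P'y$ to the subspace $F_2$. Go to Step 2.

**LEMMA 4.** *Algorithm 1 is correct, any returned $z$ lies in $\mathcal A$, and the number of projections onto $\mathcal A$ is at most*
$$3+14\sqrt{w(S)\,w(T)\ln(2d)/\epsilon}.$$

*Proof.* We always have $a+F_1\subseteq\mathcal A\subseteq a+F_2^\perp$, which justifies Step 3. Since $T$ is compact, the minimax theorem gives
$$\inf_{z\in a+F_1,\ k\in S}h_T(z-k)=\max_{y\in T\cap F_1^\perp}\big(\langle y,a\rangle-h_S(y)\big),$$
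which justifies Step 4.

Let $(x_t,y_t)$, $t=0,\dots,m$, be the pairs formed in Step 5. Since $a+x_t\in S$ and $y_t\in T'$, we have $\langle x_t,y_t\rangle\le-\epsilon$. Thus $Py_t\ne0$ or $P'x_t\ne0$. These vectors are orthogonal to the current $F_1$ and $F_2$, respectively. Every pass therefore increases $\dim F_1+\dim F_2$, and $m<d$.

For $t\ge1$ put $\Delta x=x_t-x_{t-1}$ and $\Delta y=y_t-y_{t-1}$. The vector $Py_t$ is orthogonal to $Px_{t-1}$ and $Py_{t-1}$, while $P'x_t$ is orthogonal to $P'x_{t-1}$ and $P'y_{t-1}$. Hence
$$\langle x_t,y_t\rangle=\langle P\Delta x,Py_t\rangle+\langle P'x_t,P'\Delta y\rangle,\qquad|Py_t|\le|P\Delta y|,\qquad|P'x_t|\le|P'\Delta x|.$$
It follows that
$$\epsilon\le|P\Delta x|\,|P\Delta y|+|P'\Delta x|\,|P'\Delta y|\le|\Delta x|\,|\Delta y|.$$
Take square roots and sum over $t$. The sets $S'$ and the sets $T'$ are nested, so Cauchy–Schwarz and Lemma 3 give $m\sqrt\epsilon\le7\sqrt{w(S)w(T)\ln2d}$. The algorithm makes $1+2(m+1)$ projections. ∎

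*Remark 1.* Each Steiner point may be replaced by the average of $d^2$ maximizers of independent Gaussian linear functions over the same set. The average lies in the set, and its expected error is at most the diameter divided by $d$. By (3.1), the expected path lengths grow by $O(w(S))$ and $O(w(T))$. Lemma 4 then holds in expectation, with other constants.

### 4.2. Bisection with a variable tolerance

A *test* with parameters $R,\beta>0$ either returns $x\in\mathcal L$ with $\varphi(x)\le(1+\beta)R$, or certifies that $\varphi^*>R$. The bisection in [17] keeps $\beta$ fixed. We let it depend on the current gap.

**Algorithm 2 (Bisect).**

1. Input: $x\in\mathcal L$, a number $0<L\le\varphi^*$, and $\delta$.
2. If $q=\varphi(x)/L\le1+\delta$, return $x$.
3. Run the test with $\beta=q^{1/3}-1$ and $R=(1+\beta)L$.
4. If it returns a point, replace $x$ by that point. Otherwise put $L=R$. Go to Step 2.

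**LEMMA 5.** *Let $p\in\{1/2,1\}$. Suppose that a test costs at most $3+(\Lambda/\beta)^p$ and that initially $q\le\Lambda$. Then Algorithm 2 returns a $\delta$-approximate solution at total cost $O((\Lambda/\delta)^p)$.*

*Proof.* The inequality $L\le\varphi^*$ is preserved, so the output is correct. Either outcome of a test replaces $q$ by at most $q^{2/3}$. Hence the next tolerance is at most $(1+\beta)^{2/3}-1\le2\beta/3$.

The first tolerance is below $\Lambda$, and the last exceeds $(1+\delta)^{1/3}-1\ge\delta/4$. So there are at most $1+\log_{3/2}(4\Lambda/\delta)$ tests, and the terms $(\Lambda/\beta)^p$ are dominated by a geometric series. ∎

**THEOREM 6.** *With any one metric, $O(\sqrt{\omega\ln(2n)/\delta})$ projections suffice to find a $\delta$-approximate solution of (P). If $\varphi$ is a norm, there is a metric, depending only on $\varphi$, for which this is $O(\sqrt{n/\delta}\,\ln2n)$.*

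*Proof.* Run Algorithm 1 with $\mathcal A=\mathcal L$, $S=RK$, $T=Q$ and $\epsilon=\beta R$. A report of disjointness means $\varphi^*>R$. Otherwise $\varphi(z)\le\varphi(k)+\varphi(z-k)\le(1+\beta)R$. This is a test with $p=1/2$ and $\Lambda=196\,\omega\ln2n$.

Start Algorithm 2 from the projection $x_0$ of the origin, with $L=|x_0|/\operatorname{diam}K\le\varphi^*$. Then $q\le\operatorname{diam}K\cdot\operatorname{diam}Q\le2\pi\omega\le\Lambda$. Apply Lemma 5, and then Proposition 2(i). ∎

### 4.3. Removing the double logarithm

Consider the setting of [17, Theorem 17]. There $G$ satisfies (2.1) and $\varphi(x)=\max_{y\in Q_2}\langle Ax,y\rangle$. The set $Q_2$ carries a nonnegative prox-function with convexity parameter $\sigma_2$ and maximum at most $D_2$. The operator norm $\|A\|$ is taken with respect to $\|\cdot\|_G$ and the norm of that prox-function. Put
$$\Lambda=2\sqrt2\,\|A\|\sqrt{D_2/\sigma_2}.$$
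The bound in [17] is $O(\Lambda(1/\delta+\ln\ln\rho))$.

**PROPOSITION 7.** *In this setting, $O(\Lambda/\delta)$ steps of Nesterov's smooth method suffice.*

*Proof.* By [17, Lemma 16], at most $1+\Lambda/\beta$ steps produce a point $x\in\mathcal L$ that satisfies $\varphi(x)\le(1+\beta)R$ whenever $\varphi^*\le R$. This is a test with $p=1$.

Start from the projection $x_0$ of the origin, with $L=\|x_0\|_G$. Some $y\in Q_2$ has $A^*y=0$, and $\operatorname{diam}Q_2\le2\sqrt{2D_2/\sigma_2}$. Hence $\varphi(x_0)\le\Lambda\|x_0\|_G$, and Lemma 5 applies. ∎

## 5. Algorithms based on re-rounding

After the gap has shrunk, we look for a metric adapted to the points that may still be optimal. Such a metric exists at points of a central path. Algorithm 1 only brings us near a *convex combination* of central pairs, most of which may be infeasible. We show that this is enough.

### 5.1. The setting

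Let $\mathbf V=\mathbf R\times\mathbf E$ and $d=n+1$. The epigraph of $\varphi$ and its dual cone are
$$\mathcal C=\{(t,x):t\ge\varphi(x)\},\qquad\mathcal C^*=\{(s,-g):s\ge0,\ g\in sQ\}.$$
Both are closed and pointed, with nonempty interior. Put $M=\mathbf R\times\mathcal L_0$ and
$$\mathcal P=\mathbf R\times\mathcal L,\qquad\mathcal D=(1,0)+M^\perp.$$
If $u=(t,x)\in\mathcal P\cap\mathcal C$ and $v=(1,-g)\in\mathcal D\cap\mathcal C^*$, then $g\in Q$ is constant on $\mathcal L$. Hence $\langle g,x\rangle\le\varphi^*$, and
$$\varphi(x)-\varphi^*\le\langle v,u\rangle. \tag{5.1}$$

For $u\in\operatorname{int}\mathcal C$ and $v\in\operatorname{int}\mathcal C^*$ define the convex bodies
$$X(v)=\{u'\in\mathcal C:\langle v,u'\rangle\le1\},\qquad Y(u)=\{v'\in\mathcal C^*:\langle v',u\rangle\le1\}.$$
Both contain $0$. By homogeneity, for $\tau\ge0$,
$$h_{X(v)}(\eta)\le\tau\iff\tau v-\eta\in\mathcal C^*,\qquad h_{Y(u)}(\zeta)\le\tau\iff\tau u-\zeta\in\mathcal C. \tag{5.2}$$

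Let $H$ be a metric on $\mathbf V$. Minimizing over the coordinate $t$ shows that an $H$-projection onto $\mathcal P$ is one projection onto $\mathcal L$, in the Schur complement of $H$. Given a point of $\mathcal P$, it also evaluates the $H$-orthogonal projector $\Pi$ onto $M$. The $H^{-1}$-projection onto $\mathcal D$ is $v\mapsto v-H\Pi H^{-1}(v-(1,0))$. Thus a projection onto $\mathcal P\times\mathcal D$ in the metric $H\oplus H^{-1}$ costs two projections onto $\mathcal L$, both in one metric.

### 5.2. Central pairs and their averages

Let $c(v)\in\operatorname{int}\mathcal C$ be the centroid of $X(v)$. We call $(\mu c(v),v)$ a *$\mu$-central pair*. The feasible ones form the central path of the universal barrier [6, 14].

**LEMMA 8.** *Let $\mu>0$.*

*(i) Every $\mu$-central pair $(u,v)$ satisfies $\langle v,u\rangle\le\mu$ and has a metric $H$ with*
$$w_H(X(v))\,w_H(Y(u))=O(d\ln^3(2d)/\mu).$$

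*(ii) Some $\mu$-central pair lies in $\mathcal P\times\mathcal D$.*

*Proof.* (i) The first claim holds because $c=c(v)\in X(v)$. For $v'\in Y(c)$ and $u'\in X(v)$ we have $\langle-v',u'-c\rangle\le\langle v',c\rangle\le1$. So $-Y(c)\subseteq(X(v)-c)^\circ$. Apply Proposition 2(ii) to $X(v)-c$, and use $Y(\mu c)=Y(c)/\mu$.

(ii) Let $\Phi(v)=\ln\int_{\mathcal C}e^{-\langle v,u\rangle}du$. Writing $e^{-s}=\int_s^\infty e^{-t}dt$ gives
$$\Phi(v)=\ln\big(d!\operatorname{vol}X(v)\big),\qquad\nabla\Phi(v)=-(d+1)c(v).$$
The function $\Phi$ tends to $+\infty$ at the boundary of $\mathcal C^*$, and $\Phi(v)+d\ln|v|$ is bounded below. Fix $\bar u\in\mathcal P\cap\operatorname{int}\mathcal C$. Then $\langle v,\bar u\rangle+\mu\Phi(v)/(d+1)$ attains its minimum on $\mathcal D\cap\operatorname{int}\mathcal C^*$. At the minimizer, $\bar u-\mu c(v)\in M$. ∎

**LEMMA 9.** *Let $(u,v)=\sum_{j=1}^J\lambda_j(u_j,v_j)$ be a convex combination of points of $\operatorname{int}\mathcal C\times\operatorname{int}\mathcal C^*$. Suppose that each pair has a metric $H_j$ with $w_{H_j}(X(v_j))\,w_{H_j}(Y(u_j))\le b^2$. Then some metric $H$ satisfies*
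$$w_H(X(v))\,w_H(Y(u))\le b^2\big(1+2\sqrt{\pi\ln J}\big)^2.$$

*Proof.* We may assume all $\lambda_j>0$. Rescale each $H_j$ so that both widths are at most $b$.

Call linear maps $A:\mathbf R^d\to\mathbf V^*$ and $B:\mathbf R^d\to\mathbf V$ *dual* if $B^*A=I$. Then $H=AA^*$ is a metric with $H^{-1}=BB^*$, and
$$w_H(X)=\mathbb E\,h_X(A\xi),\qquad w_H(Y)=\mathbb E\,h_Y(B\xi)$$
for $X\subset\mathbf V$ and $Y\subset\mathbf V^*$. Represent each $H_j$ by dual maps $A_j,B_j$.

We claim that there are contractions $R_j,R_j'$ of $\mathbf R^d$ such that
$$A=\sum_j\lambda_jA_jR_j\quad\text{and}\quad B=\sum_j\lambda_jB_jR_j'$$
are dual. Products of contractions are contractions, so by induction it suffices to treat $J=2$.

Take a singular value decomposition $A_1^{-1}A_2=O_1DO_2^T$. Then $A_2O_2=A_1O_1D$ and $B_2O_2=B_1O_1D^{-1}$. The diagonal matrix
$$Z=(\lambda_1I+\lambda_2D)(\lambda_1I+\lambda_2D^{-1})$$
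satisfies $Z\succeq I$ by Cauchy–Schwarz. With $R_j=O_jZ^{-1}$ and $R_j'=O_j$ we get
$$A=A_1O_1(\lambda_1I+\lambda_2D)Z^{-1},\qquad B=B_1O_1(\lambda_1I+\lambda_2D^{-1}).$$
Hence $B^*A=I$, which proves the claim.

Put $H=AA^*$, $f_j(\xi)=h_{X(v_j)}(A_jR_j\xi)$ and $\tau=\max_jf_j(\xi)$. By (5.2), $\tau v_j-A_jR_j\xi\in\mathcal C^*$ for every $j$. Averaging gives $\tau v-A\xi\in\mathcal C^*$, that is,
$$h_{X(v)}(A\xi)\le\max_jf_j(\xi).$$
The vector $R_j\xi$ becomes standard Gaussian after adding an independent centered Gaussian, so $\mathbb Ef_j\le b$ by Jensen's inequality. By (3.1), $f_j$ is $\sqrt{2\pi}\,b$-Lipschitz. Gaussian concentration yields
$$w_H(X(v))\le\mathbb E\max_jf_j\le b+\sqrt{2\pi}\,b\sqrt{2\ln J}.$$
The same argument with $B$ bounds $w_H(Y(u))$. ∎

### 5.3. One phase

A *state of level $\gamma$ and quality $W$* is a triple $(\bar u,\bar v,H)$ with $\bar u\in\mathcal P\cap\operatorname{int}\mathcal C$, $\bar v\in\mathcal D\cap\operatorname{int}\mathcal C^*$, and
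$$\langle\bar v,\bar u\rangle\le\gamma,\qquad w_H(X(\bar v))\,w_H(Y(\bar u))\le W/\gamma.$$
Define the affine function
$$\ell(u,v)=\langle\bar v,u\rangle+\langle v,\bar u\rangle-\langle\bar v,\bar u\rangle.$$
On $\mathcal P\times\mathcal D$ it equals $\langle v,u\rangle$, because $\langle v-\bar v,u-\bar u\rangle=0$ there.

**Algorithm 3 (Phase).**

1. Input: a state of level $\gamma$, and $\theta\in(0,1]$. Put $\mu=\theta\gamma/2$ and $\epsilon=\theta/4$. Rescale $H$ so that $X(\bar v)$ and $Y(\bar u)$ have equal widths.
2. Let $S_0$ be the set of $\mu$-central pairs with $\ell\le\mu$, and let $S$ be its closed convex hull.
3. Put $Z=Y(\bar u)\times X(\bar v)$ and $T=Z-Z$, subsets of the dual of $\mathbf V\times\mathbf V^*$.
4. Run Algorithm 1 on $\mathcal P\times\mathcal D$, $S$, $T$, $\epsilon$ in the metric $H\oplus H^{-1}$, obtaining $z,k$. Perturb $k$ into $\operatorname{conv}S_0$, keeping $h_T(z-k)<\epsilon$.
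5. Return $(u^+,v^+)=(z+\epsilon(\bar u,\bar v))/(1+\epsilon)$, together with the metric $H^+$ that Lemmas 8(i) and 9 give for $k$.

**LEMMA 10.** *From a state of level $\gamma$ and quality $W$, Algorithm 3 makes $O(1+\sqrt{W\ln(2n)/\theta})$ projections onto $\mathcal L$, all in one metric. It returns a state of level $\theta\gamma$ and quality $O(n\ln^42n)$, independently of $W$.*

*Proof.* By Lemma 8, $S$ meets $\mathcal P\times\mathcal D$, so Algorithm 1 does return a pair $z,k$.

For $(u,v)\in S_0$, the numbers $\langle\bar v,u\rangle$ and $\langle v,\bar u\rangle$ are nonnegative, with sum at most $\mu+\gamma\le2\gamma$. Hence $S\subseteq2\gamma\,(X(\bar v)\times Y(\bar u))$, and
$$w(S)\le4\sqrt{W\gamma},\qquad w(T)\le4\sqrt{W/\gamma}.$$
Lemma 4 gives the number of projections.

Since $0\in Z$, both $h_Z(z-k)$ and $h_Z(k-z)$ are less than $\epsilon$. As $(\bar v,\bar u)/\gamma\in Z$, the first inequality gives $\ell(z)\le\ell(k)+\epsilon\gamma\le\mu+\epsilon\gamma$. The pair $(u^+,v^+)$ lies in $\mathcal P\times\mathcal D$, so
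$$\langle v^+,u^+\rangle=\ell(u^+,v^+)\le\mu+2\epsilon\gamma=\theta\gamma.$$

Write $k=(k_1,k_2)\in\operatorname{int}\mathcal C\times\operatorname{int}\mathcal C^*$. The second inequality and (5.2) give
$$(1+\epsilon)u^+-k_1\in\mathcal C,\qquad(1+\epsilon)v^+-k_2\in\mathcal C^*.$$
So $u^+$ and $v^+$ are interior points, and
$$Y(u^+)\subseteq(1+\epsilon)Y(k_1),\qquad X(v^+)\subseteq(1+\epsilon)X(k_2).$$
By Carathéodory's theorem, $k$ is a convex combination of at most $2d+1$ $\mu$-central pairs. Lemmas 8(i) and 9 give a metric $H^+$ in which the product of the widths of $X(v^+)$ and $Y(u^+)$ is $O(d\ln^4(2d)/\mu)$. Since $\mu=\theta\gamma/2$, this is the stated quality. ∎

### 5.4. The main result

**THEOREM 11.** *Let $\varphi$ be centered and let $r\ge1$ be an integer. In the model of Definition 1, a deterministic method finds a $\delta$-approximate solution of (P) with at most $r$ metrics and*
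$$O\big(r\sqrt n\;\delta^{-1/(2r)}\ln^{5/2}2n\big)$$
*projections. The first metric depends only on $\varphi$.*

*Proof.* By Proposition 2(ii), applied to $Q$, there is a metric $G$ with $\omega=O(n\ln^32n)$. Scale it so that $w(K)=w(Q)=\sqrt\omega$. Theorem 6 finds $x\in\mathcal L$ with $\varphi(x)\le2\varphi^*$ in $O(\sqrt n\ln^22n)$ projections. Put
$$\bar u=(2\varphi(x),x),\qquad\bar v=(1,0),\qquad H=1\oplus G,\qquad\gamma=2\varphi(x)\le4\varphi^*.$$
If $(s,-g)\in Y(\bar u)$, then $1\ge2s\varphi(x)-\langle g,x\rangle\ge s\varphi(x)$. Therefore
$$X(\bar v)\subseteq[0,1]\times K,\qquad\varphi(x)\,Y(\bar u)\subseteq[0,1]\times(-Q).$$
Since $w([0,1])=1/\sqrt{2\pi}\le\sqrt\omega$, we have a state of level $\gamma$ and quality $8\omega$.

Run Algorithm 3 $r$ times with $\theta=(\delta/4)^{1/r}$. The first phase projects in the metric $G$, and each later phase uses one new metric. All states have quality $O(n\ln^42n)$, so each phase makes $O(\sqrt{n/\theta}\,\ln^{5/2}2n)$ projections. The final level is $\theta^r\gamma\le\delta\varphi^*$. By (5.1), the $\mathbf E$-component of the final primal point is a $\delta$-approximate solution. ∎

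**COROLLARY 12.** *Let $\varphi$ be any objective in (P). Suppose that, as in [17], a rounding (2.1) and the corresponding projection $x_0$ of the origin are given. Then $r$ further metrics and*
$$O\big(r\sqrt n\,(\rho^2/\delta)^{1/(2r)}\ln^{5/2}2n\big)$$
*projections suffice. For $r=\lceil\ln(2\rho/\delta)\rceil$ this is $O(\sqrt n\,\ln^{5/2}(2n)\ln(2\rho/\delta))$.*

*Proof.* Let $g_0$ be the centroid of $Q$, let $x^*$ solve (P), and put $b=\rho\varphi(x_0)$. By (2.1), $|\langle g_0,x^*\rangle|\le\rho\varphi^*\le b\le\rho^2\varphi^*$. Define
$$\tilde\varphi(x,\sigma)=\varphi(x)-\langle g_0,x\rangle+|\sigma|,\qquad\tilde{\mathcal L}=\{(x,\,b+\langle g_0,x\rangle):x\in\mathcal L\}.$$
The function $\tilde\varphi$ is centered, since its subdifferential at $0$ is $(Q-g_0)\times[-1,1]$. On $\tilde{\mathcal L}$ we have $\tilde\varphi\ge\varphi(x)+b$, with equality at $x^*$. Hence relative accuracy $\delta/(2\rho^2)$ for the new problem gives relative accuracy $\delta$ for (P).

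The set $\tilde{\mathcal L}$ is the image of $\mathcal L$ under an injective affine map. A projection onto it is therefore a projection onto $\mathcal L$ in the pulled-back metric. Apply Theorem 11. ∎

## 6. A lower bound for one metric

We first hide a random subspace, and then embed it between two faces of $K$ and $Q$. The use of rotational invariance against adaptive queries follows Braverman et al. [3].

### 6.1. A hidden subspace

**LEMMA 13.** *Let $U,V$ be orthogonal Euclidean spaces of dimension $m\ge6$, and let $e\in U$ be a unit vector. Let $\mathcal M\subset U\oplus V$ be a uniformly random subspace of dimension $m+1$.*

*(i) With probability at least $0.95$, some $z^*\in\mathcal M\cap U$ has $\langle e,z^*\rangle=1$ and $|z^*|\le200\sqrt m$.*

*(ii) A randomized method making at most $m/2-1$ projections onto $\mathcal M$ has probability at most $1/4$ of returning $z\in\mathcal M$ with $\langle e,z\rangle=1$ and $|P_Vz|\le1/(80\sqrt m)$.*

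*Proof.* (i) Almost surely $\mathcal M\cap U$ is a line, and its direction is uniform. So we may take $z^*=g/\langle e,g\rangle$ with $g$ standard Gaussian in $U$. Now $\Pr(|g|>10\sqrt m)\le0.01$ and $\Pr(|\langle e,g\rangle|<1/20)\le0.04$.

(ii) We compare with a uniformly random subspace $\mathcal M'$ of dimension $m$. Write $\mathcal M'=\{(A_1y,A_2y):y\in\mathbf R^m\}$, where $A_1,A_2$ are independent standard Gaussian matrices, and put $g=A_1^Te$. For $z\in\mathcal M'$,
$$\langle e,z\rangle=\langle A_2^{-T}g,P_Vz\rangle.$$
The norm of a row of $A_2^{-1}$ is the reciprocal of the distance from one column of $A_2$ to the span of the others. By rotational invariance, $|A_2^{-T}g|$ is therefore distributed as $|g|/|\zeta|$, with $\zeta$ an independent standard normal variable. So $\mathcal M'$ contains a vector of the required kind with probability at most
$$\Pr\big(|\zeta|\le|g|/(80\sqrt m)\big)\le1/80.$$

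Fix the random bits of the method, and let it also query its output. Success is then determined by a transcript of $N\le m/2$ queries. The projector is known on the span of earlier queries and answers. We may thus assume that each query is a unit vector $q$ orthogonal to that span.

After $t$ queries the orthogonal complement of the span has dimension $2j$, where $j=m-t$. Rotations of this complement preserve the transcript. Hence the hidden subspace meets it in a conditionally uniform subspace, of dimension $j+1$ for $\mathcal M$ and $j$ for $\mathcal M'$. The next answer is
$$\tau q+\sqrt{\tau(1-\tau)}\,q',$$
where $q'$ is a uniform unit vector of the complement orthogonal to $q$, independent of $\tau$. The law of $\tau$ is $\mathrm{Beta}(\frac{j+1}2,\frac{j-1}2)$ for $\mathcal M$ and $\mathrm{Beta}(\frac j2,\frac j2)$ for $\mathcal M'$. The likelihood ratio is
$$\frac{\Gamma(j/2)^2}{\Gamma(\frac{j+1}2)\Gamma(\frac{j-1}2)}\sqrt{\frac\tau{1-\tau}}\le\sqrt{\frac\tau{1-\tau}},$$
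by log-convexity of $\Gamma$. Its second moment under $\mathcal M'$ is at most $j/(j-2)$.

The likelihood ratio of the whole transcript therefore has second moment at most
$$\prod_{j=m-N+1}^m\frac j{j-2}=\frac{m(m-1)}{(m-N)(m-N-1)}\le5.$$
By Cauchy–Schwarz, the success probability under $\mathcal M$ is at most $\sqrt{5/80}=1/4$. ∎

### 6.2. A pair of faces

Fix a metric and identify $\mathbf E^*$ with $\mathbf E$. A method *succeeds* if, for every $\mathcal L$, it returns a $\delta$-approximate solution with probability at least $2/3$.

**LEMMA 14.** *Suppose that $\bar x+S_1\subseteq K$, $\bar y+S_2\subseteq Q$ and $\langle\bar y,\bar x\rangle=1$, where $S_1,S_2$ are symmetric compact convex sets. Let $U\subseteq\operatorname{span}S_1$ and $V\subseteq\bar y^\perp\cap\operatorname{span}S_2$ have dimension $m\ge6$, and suppose that*
$$h_{S_1}(u)\ge r_1|u|\ \ (u\in U),\qquad h_{S_2}(v)\ge r_2|v|\ \ (v\in V),$$
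*with $r_1,r_2>0$. If $\delta\le r_1r_2/(16000\,m)$, every successful method needs more than $m/2-2$ projections.*

*Proof.* We have $\langle\bar y+s_2,\bar x+s_1\rangle\le1$ for all $s_i\in S_i$. By symmetry, this forces $\bar y\perp S_1$, $\bar x\perp S_2$ and $S_1\perp S_2$.

Let $U'$ be the orthogonal complement of $U$ in $\operatorname{span}S_1$, and put $\sigma=r_1/(200\sqrt m)$. With $\mathcal M$ and $e$ as in Lemma 13, define
$$\mathcal L=\bar x+U'+\{z\in\mathcal M:\langle e,z\rangle=\sigma\}.$$
For $x=\bar x+u'+z\in\mathcal L$,
$$\varphi(x)\ge\max_{s_2\in S_2}\langle\bar y+s_2,x\rangle=1+h_{S_2}(P_Vz)\ge1+r_2|P_Vz|. \tag{6.1}$$
In particular $0\notin\mathcal L$.

The projection of $S_1$ onto $U$ contains the ball of radius $r_1$. In the event of Lemma 13(i), some $s_1\in S_1$ thus projects to $\sigma z^*$. Then $\bar x+s_1\in\mathcal L\cap K$, so $\varphi^*\le1$. By (6.1), a $\delta$-approximate solution then satisfies
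$$|P_Vz|/\sigma\le\delta/(r_2\sigma)\le1/(80\sqrt m).$$

Once the projection of $e$ onto $\mathcal M$ is known, a projection onto $\mathcal L$ can be computed from one projection onto $\mathcal M$. By Lemma 13, a method with at most $m/2-2$ projections solves this random instance with probability at most $0.05+0.25<2/3$. ∎

### 6.3. A norm that is hard in every metric

We use Kashin's theorem [9] in the following form. There is $c_0\in(0,1]$ such that every $\mathbf R^k$ has a subspace of codimension at most $k/16$ on which $\|\eta\|_1\ge c_0\sqrt k\,\|\eta\|_2$.

**THEOREM 15.** *There is $c>0$ with the following property. Let $n=p^2$, let $1/n\le\delta\le c$, and let*
$$\varphi(x)=\sum_{i=1}^p\max_{1\le j\le p}|x^{(i,j)}|,\qquad x\in\mathbf R^{p\times p}.$$
*For every fixed metric $G$, every successful randomized method that projects only in $G$ needs at least $c\sqrt{n/\delta}$ projections in the worst case.*

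*Proof.* Here $Q=\{y:\max_i\sum_j|y^{(i,j)}|\le1\}$. Regard $G$ as an $n\times n$ matrix, with a median eigenvalue $\lambda$. There are spectral projectors $\Pi_1,\Pi_2$, each of trace at least $n/2$, such that $G\succeq\lambda\Pi_1$ and $G^{-1}\succeq\lambda^{-1}\Pi_2$. The *$\Pi_i$-mass* of a set of coordinates is the sum of the corresponding diagonal entries of $\Pi_i$.

Put $s=\lfloor c_0/(90\sqrt\delta)\rfloor$ and $k=sp$. For small $c$ we have $1\le s\le p/4$ and $k=\Omega(\sqrt{n/\delta})$.

*Choice of the faces.* Let $I$ consist of the $s$ rows of the array with the largest $\Pi_1$-mass. Let $j_0$ be the column of least $\Pi_1$-mass within these rows. Then $\Sigma_1=I\times\{j\ne j_0\}$ has $\Pi_1$-mass at least $(1-1/p)k/2\ge k/4$.

The rows outside $I$ have $\Pi_2$-mass at least $n/2-k\ge n/4$. So for some set $J$ of $s$ columns, $\Sigma_2=I^c\times J$ has $\Pi_2$-mass at least $k/4$. Both $\Sigma_i$ have at most $k$ elements.

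Let $\bar y$ be the indicator of $I\times\{j_0\}$, and $\bar x=\bar y/s$. Let $S_i$ consist of the arrays supported on $\Sigma_i$ with entries in $[-1/s,1/s]$. Then $\bar x+S_1\subseteq K$, $\bar y+S_2\subseteq Q$ and $\langle\bar y,\bar x\rangle=1$.

*Choice of the subspaces.* The principal submatrix of $\Pi_1$ on $\Sigma_1$ has eigenvalues in $[0,1]$ and trace at least $k/4$. So at least $k/8$ of its eigenvalues are at least $1/8$. The corresponding submatrix $G_1$ of $G$ therefore has at least $k/8$ eigenvalues that are at least $\lambda/8$.

Embed $\mathbf R^{\Sigma_1}$ in $\mathbf R^k$ and intersect the span of these eigenvectors with Kashin's subspace. The intersection has dimension at least $k/16$. For $\eta$ in it, let $u=G_1^{-1}\eta$, extended by zeros. Then $\|u\|_G^2=\eta^TG_1^{-1}\eta\le8\|\eta\|_2^2/\lambda$, and
$$\max_{s_1\in S_1}\langle Gu,s_1\rangle=\frac{\|\eta\|_1}s\ge r_1\|u\|_G,\qquad r_1=\frac{c_0}s\sqrt{\frac{k\lambda}8}.$$
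The same argument for $G^{-1}$ and $\Sigma_2$ gives a subspace of $\operatorname{span}S_2$ with $r_2=(c_0/s)\sqrt{k/(8\lambda)}$. Making it orthogonal to $\bar y$ in the dual metric costs at most one dimension.

We may thus choose $U$ and $V$ of dimension $m=\lceil k/16\rceil-1$. Then
$$\frac{r_1r_2}{16000\,m}\ge\frac{c_0^2}{8000\,s^2}\ge\delta.$$
For small $c$ the number $m$ is large, and Lemma 14 gives the bound $m/2-2=\Omega(\sqrt{n/\delta})$. ∎

## 7. Complexity comparison

Table 1 collects the bounds. All entries in the last column are up to absolute constants.

**TABLE 1.** *Projections needed for relative accuracy $\delta$.*

| Result | Objective | Metrics | Projections |
|---|---|---|---|
| Richtárik [17] | any, with (2.1) | $1$ | $\rho(1/\delta+\ln\ln\rho)$ |
| Proposition 7 | any, with (2.1) | $1$ | $\rho/\delta$ |
| Theorem 6 | norm | $1$ | $\sqrt{n/\delta}\,\ln2n$ |
| Theorem 15 (lower bound, $1/n\le\delta\le c$) | one explicit norm | $1$ | $\sqrt{n/\delta}$ |
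| Theorem 11 | centered | $r$ | $r\sqrt n\,\delta^{-1/(2r)}\ln^{5/2}2n$ |
| Universal barrier [14] | any, with (2.1) | one per projection | $\sqrt n\,\ln(n\rho/\delta)$ |
| Corollary 12 | any, with (2.1) | $O(\ln(2\rho/\delta))$ | $\sqrt n\,\ln^{5/2}(2n)\ln(2\rho/\delta)$ |

For norms, Theorem 6 improves the worst case $\sqrt n/\delta$ of (1.1) once $\delta\ll1/\ln^2n$. For centered nonsymmetric objectives, Theorem 11 with $r=1$ replaces $n/\delta$ by $\sqrt{n/\delta}$, up to logarithms. Theorems 11 and 15 also show that a second metric helps: at $\delta=1/n$, the norm of Theorem 15 requires $\Omega(n)$ projections with one metric and only $O(n^{3/4}\ln^{5/2}n)$ with two.

The results also apply to $\varphi(x)=\psi(Ax)$, where $\psi$ is a known norm on $\mathbf R^m$ and $A$ is injective. Minimize $\psi$ over $A\mathcal L$. A projection is then a least-squares solve over $\mathcal L$ with matrix $A^*GA$, and Theorems 6 and 11 hold with $m$ in place of $n$.
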